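# A short proof of the setup cost structure theorem for economic lot-sizing without speculative motives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Hoesel and Wagelmans described how the optimal production periods change when all setup costs are lowered by the same amount in the economic lot-sizing model without speculative motives. We give a short, self-contained proof of their theorem. Merge the setup periods of two plans and deal them out alternately: the total cost does not increase. Applied to a given optimal plan and a closest optimal plan with more setups, this shows in one step that the two plans interlace and that their numbers of setups differ by one. For the same model we also recover the linear time computation of the critical change in setup cost, and the convexity of the optimal cost in the number of setups.

*Keywords:* Economic lot-sizing; Parametric analysis; Interlacing; Exchange argument

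## 1. Introduction

The lot-sizing model of Wagner and Whitin [1] can be solved in linear time when there are no speculative motives to hold inventory [2–4]. Van Hoesel and Wagelmans [5] studied this case under a uniform reduction of the setup costs. Their main result, Theorem 1 of [5], concerns the first moment at which more setups become optimal. If this has not yet happened on the horizon without the last lot, then the new plan can be chosen to have exactly one more setup, to follow the old plan for a while, and to alternate strictly with it from there on. Their proof uses a planning horizon lemma, a monotonicity lemma, and a case analysis of the number of new setups between consecutive old ones.

Interlacing is also known for optimal locations on a line [6] and for extremal polygons [7]. The shortest argument for it that we have seen is due to Chi and Lian [8, Lemmas 4.3 and 4.4], who treat paths with Monge weights. They uncross two paths twice, once aligned at the source and once at the destination, and check that the second step preserves the inequalities gained in the first. This gives weak interlacing of paths that are optimal for two consecutive numbers of edges. To reach the theorem of [5] one must still show that an optimal plan with exactly one more setup exists, for instance by path swapping [9,10], and then obtain the common initial part and the strict inequalities.

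In this paper a single operation, *dealing*, gives the number of setups and all the interlacing inequalities together. Its cost inequality holds separately for the demand of each period, so neither optimal predecessors nor the Monge inequality is needed. Cutting two plans at a common setup supplies the rest. The proof relies on no outside result.

The ingredients have precedents. Dealing is the sorting operation of Sturmfels [11] and of Lam and Postnikov [12]. Its cost inequality is an instance of discrete midpoint convexity, and choosing a closest optimum is a standard device in that subject (see [13]). Cutting at a common setup is used in [5]. Our contribution is the proof obtained by combining them.

Section 2 introduces the model and the two operations. Section 3 proves the theorem. Section 4 derives the algorithmic and convexity results of [5], and Section 5 closes with two extensions.

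## 2. The model and two exchange operations

For each period $t=1,\dots,T$ we are given

- a demand $d_t\ge 0$, with $d_1>0$;
- a setup cost $f_t$;
- a unit production cost $p_t$ and a unit holding cost $h_t$.

Backlogging is not allowed. Put $c_t=p_t+\sum_{u=t}^T h_u$. A unit made in period $i$ for use in period $t$ costs $c_i$ minus an amount that depends only on $t$, and we drop that amount. The absence of speculative motives means that
$$c_1\ge c_2\ge\dots\ge c_T ,$$
which is assumed in Sections 2–4. Each demand is therefore best supplied from the most recent setup.

A *plan* for horizon $n\le T$ is a set $P\subseteq\{1,\dots,n\}$ of setup periods with $1\in P$. If $P(t)$ denotes its last element not exceeding $t$, its cost is
$$C(P)=\sum_{i\in P}f_i+\sum_{t=1}^{n}c_{P(t)}\,d_t. \tag{1}$$
The setup costs may be any real numbers. As in the recursion of [5], every setup is paid for, even if its lot is empty; see also the remark after Theorem 1.

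If $P$ is optimal and $1<p\in P$, then the part of $P$ before $p$ is optimal for horizon $p-1$. Indeed, replacing that part changes only the terms of (1) with index below $p$. We call this the *prefix property*.

**Lemma 1.** *Let $I$ and $K$ be plans for the same horizon, and form $A$ and $B$ in one of two ways.*

- *Dealing: list the periods of $I$ and $K$ in non-decreasing order, common periods twice, and give the entries alternately to $A$ and $B$.*
- *Cutting at $p\in I\cap K$: let $A$ follow $I$ before $p$ and $K$ from $p$ on, and let $B$ do the opposite.*

*Then $A$ and $B$ are plans, together they contain each period as often as $I$ and $K$ do, and*
$$C(A)+C(B)\le C(I)+C(K).$$

**Proof.** In dealing, the two copies of a common period, such as period 1, are adjacent and go one to each side. The first two claims are thus clear for both operations, and the total setup cost is unchanged.

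Fix $t$. In dealing, $I(t)$ and $K(t)$ are two of the entries not exceeding $t$, whereas $A(t)$ and $B(t)$ are the last two such entries, and hence the cheapest two. In cutting, $A(t)$ and $B(t)$ are $I(t)$ and $K(t)$ in some order. Either way,
$$c_{A(t)}+c_{B(t)}\le c_{I(t)}+c_{K(t)}.$$
Multiply by $d_t$ and sum over $t$. □

For example, dealing $\{1,5\}$ and $\{1,2,3\}$ gives $\{1,2,5\}$ and $\{1,3\}$.

## 3. Parametric analysis

Replace each $f_i$ by $f_i-\lambda$, so that a plan $P$ costs $C(P)-\lambda|P|$. We first locate the value of $\lambda$ at which more setups become optimal.

**Lemma 2.** *Let $I$ be optimal for $\lambda=0$, suppose that some plan has more setups, and put*
$$\mu=\min_{|P|>|I|}\frac{C(P)-C(I)}{|P|-|I|}\ \ge 0 .$$
*Then $\mu$ is the smallest $\lambda\ge0$ for which an optimal plan has more setups than $I$, and $I$ is still optimal for $\lambda=\mu$.*

**Proof.** The cost of $P$ exceeds that of $I$ by $C(P)-C(I)-\lambda(|P|-|I|)$. For $0\le\lambda\le\mu$ this is non-negative for every $P$. When $|P|>|I|$, it is positive for $\lambda<\mu$, and it vanishes at $\lambda=\mu$ if $P$ attains the minimum. □

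The next lemma is the heart of the proof. It holds for any fixed setup costs. We write $I\triangle K$ for the set of periods that belong to exactly one of $I$ and $K$.

**Lemma 3.** *Let $I$ be an optimal plan, and suppose that some optimal plan has more setups. Among those plans, let $K$ minimize $|I\triangle K|$. Then*

1. *$|K|=|I|+1$, and $I$ and $K$ occupy alternate positions in their merged list;*
2. *for each $p\in I\cap K$, the two plans agree before $p$ or agree from $p$ on.*

*The same holds with "fewer" in place of "more" and $|K|=|I|-1$.*

**Proof.** We claim that each operation of Lemma 1 just returns the pair $I,K$. The two plans it produces cost at most twice the optimum together, so both are optimal. They have $|I|+|K|$ setups together, so one of them, $Y$, has more (respectively, fewer) setups than $I$. Call the other $X$.

Outside $I\triangle K$ all four plans agree. A period of $I\triangle K$ lies in exactly one of $X$ and $Y$, so exactly one of them differs from $I$ there. Hence
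$$|I\triangle X|+|I\triangle Y|=|I\triangle K|.$$
The choice of $K$ forces $X=I$, and then $Y=K$. This proves the claim.

For dealing the claim is statement 1, since the sizes of two dealt plans differ by at most one. For cutting it is statement 2. □

We now state the theorem of [5]. Let $1=i_1<\dots<i_q$ be the setups of an optimal plan for horizon $T$ and $\lambda=0$, put $i_{q+1}=T+1$, and fix $\Lambda\ge0$. (In [5], $\Lambda\le\min_i f_i$, which we do not need.) For $2\le r\le q+1$, let ELS($r$) be the parametric problem with horizon $i_r-1$. Let $\lambda_r$ be the smallest $\lambda\in[0,\Lambda]$ for which ELS($r$) has an optimal plan with at least $r$ setups. Put $\lambda_r=\infty$ if there is no such value, and $\lambda_1=\infty$.

**Theorem 1** (Van Hoesel and Wagelmans [5]). *Let $2\le r\le q+1$ and $\lambda_r<\lambda_{r-1}$. Then, for $\lambda=\lambda_r$, ELS($r$) has an optimal plan with exactly $r$ setups $k_1<\dots<k_r$ such that, for some $m\in\{1,\dots,r-1\}$,*
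$$k_t=i_t\quad(1\le t\le m),\qquad i_{t-1}<k_t<i_t\quad(m<t\le r).$$

**Proof.** The plan $I=\{i_1,\dots,i_{r-1}\}$ is optimal for ELS($r$) at $\lambda=0$, by assumption or by the prefix property. Since $\lambda_r$ is finite, Lemma 2 shows that $I$ is also optimal at $\lambda_r$. Take $K$ as in Lemma 3 for the setup costs $f_i-\lambda_r$. By statement 1, it has $r$ setups and
$$1=k_1=i_1\le k_2\le i_2\le\dots\le i_{r-1}\le k_r<i_r. \tag{2}$$

If $k_r=i_{r-1}$, then $r\ge3$, and by the prefix property $K\setminus\{k_r\}$ is an optimal plan for ELS($r-1$) with $r-1$ setups. This contradicts $\lambda_r<\lambda_{r-1}$. Hence $k_r>i_{r-1}$.

Let $i_m$ be the last period common to $I$ and $K$. The plans differ at the later period $k_r$, so by statement 2 they agree before $i_m$. Thus $k_t=i_t$ for $t\le m$. For $t>m$ we have $k_t\notin I$, so (2) gives $i_{t-1}<k_t<i_t$. □

**Remark.** The proof is unchanged if only plans without empty lots are admitted, because both operations preserve this property. Cutting merely redistributes the lots. In dealing, a lot other than a last one extends from an entry of the list to just before the entry two places later. Two of these three entries come from the same original plan, so the lot contains a lot of $I$ or $K$. The last lots of $A$ and $B$ both contain the lot that starts at the last entry.

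## 4. Algorithmic and convexity consequences

### 4.1. Computing the critical change in setup cost

The following statement covers Theorems 2 and 3 of [5]. The dynamic program is essentially that of [5] and [8, Lemma 4.5], and the envelope technique is that of [4]. We count arithmetic operations and comparisons.

**Theorem 2.** *Let an optimal plan $I=\{i_1<\dots<i_q\}$ for horizon $T$ be given. If $q<T$, let $\mu\ge 0$ be the smallest uniform reduction of the setup costs for which an optimal plan has more than $q$ setups. Then $\mu$, and a plan with exactly $q+1$ setups that is optimal after this reduction, can be found in $O(T)$ time. If $q>1$, the same holds for a uniform increase, fewer than $q$ setups, and a plan with $q-1$ setups.*

If the reduction is confined to $[0,\Lambda]$, one simply compares $\mu$ with $\Lambda$.

**Proof.** Lemma 2 and its proof apply to an increase as well, with "fewer" in place of "more" and $|I|-|P|$ in place of $|P|-|I|$. Let $s=q+1$ for a reduction and $s=q-1$ for an increase. Define windows of periods by $W_1=\{1\}$, $W_{s+1}=\{T+1\}$ and, for $2\le t\le s$,
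$$W_t=[i_{t-1},\min\{i_t,T\}]\quad\text{(reduction)},\qquad W_t=[i_t,i_{t+1}]\quad\text{(increase)}.$$

By Lemmas 2 and 3, after the change by $\mu$ the plan $I$ is optimal, and so is some plan with $s$ setups whose $t$th setup lies in $W_t$ for all $t$. Let $P$ minimize $C$ among the plans of this form. They all have $s$ setups, so $P$ is also optimal after the change, and $\mu=C(P)-C(I)$.

Put $D_j=d_1+\dots+d_{j-1}$. Then $C(P)=G_{s+1}(T+1)$, where $G_1(1)=0$ and
$$G_{t+1}(j)=\min_{i\in W_t,\ i<j}\{G_t(i)+f_i+c_i(D_j-D_i)\},\qquad j\in W_{t+1}.$$
An empty minimum is $\infty$. Evaluate the first $j\in W_{t+1}$ by scanning $W_t$. For the other $j$ the condition $i<j$ is automatic, so $G_{t+1}(j)$ is the value at $D_j$ of a lower envelope of lines, one for each finite $G_t(i)$.

The slopes $c_i$ are sorted, so the envelope can be built on a stack that each line enters and leaves at most once. The points $D_j$ are sorted too, so one pass evaluates them all. Step $t$ therefore takes $O(|W_t|+|W_{t+1}|)$ time. No period lies in more than two windows, which gives $O(T)$ in total. The stored minimizers yield $P$. □

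### 4.2. Convexity in the number of setups

Let $\mathrm{TC}(k)$ be the least cost of a plan for horizon $T$ with exactly $k$ setups. The next result is Theorem 4 of [5].

**Theorem 3.** *The function $\mathrm{TC}$ is convex on $\{1,\dots,T\}$. If an optimal plan has $q$ setups, then $\mathrm{TC}$ is non-increasing up to $q$ and non-decreasing from $q$ on.*

**Proof.** For $1<k<T$, deal cheapest plans with $k-1$ and $k+1$ setups. This gives two plans with $k$ setups each, so $2\,\mathrm{TC}(k)\le \mathrm{TC}(k-1)+\mathrm{TC}(k+1)$ by Lemma 1. The monotonicity follows because $q$ minimizes this convex function. □

## 5. Concluding remarks

Lemma 3 and Theorem 3 use the costs only through Lemma 1. They therefore hold in two further settings where that lemma can be verified.

The first is backlogging, about which [5] asks. Let $a_{it}$ be the cost of supplying the demand of period $t$ from period $i$. Assume that it is non-increasing in $i$ for $i\le t$ and non-decreasing for $i\ge t$, a unimodality condition of the kind studied in [14]. A plan is now any non-empty set $P$, with cost $\sum_{i\in P}f_i+\sum_t\min_{i\in P}a_{it}$. For fixed $t$, the values $a_{it}$ first fall and then rise along the merged list. Two smallest values can thus be found at adjacent entries, and these are dealt to different plans. Cutting at $p$ preserves the total cost, since no demand needs a supplier on the far side of $p$. We do not claim the exact form of Theorem 1 here, because the first setup may move.

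The second is the setting of [8]. A plan is the vertex set, without its endpoint, of an increasing path from $1$ to $T+1$, and the edge weights satisfy
$$w(a,c)+w(b,d)\le w(a,d)+w(b,c)\qquad(a<b<c<d).$$
Cutting only redistributes edges. For dealing, pool the edges of both paths and repeatedly replace a nested pair $(a,d),(b,c)$ by $(a,c),(b,d)$. The weight does not increase, and the process stops because the sum of the squared edge lengths falls. At the end, tails and heads are matched in increasing order, which gives exactly the edges of the two dealt paths. The prefix property and Lemma 2 also hold for paths, so the proof of Theorem 1 carries over to this setting.
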